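\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sign}

\begin{document}
\sloppy
\title{A Sharp Threshold for Mean-Field Stabilization of a Common Hidden State under Decentralized Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a team of noncommunicating agents can hold a common hidden state near an unstable equilibrium. Each of $N$ agents sees the state through its own copy of a smooth noisy channel and chooses an action in $[-b,b]$. The state is driven by the average action and by a Gaussian disturbance of size $\eps$, and the linearized model is controllable and observable. We prove that there is a critical bound $b_c\in(0,\infty)$, characterized by a deterministic steering problem. If $b>b_c$, one symmetric periodic policy keeps a state that starts close to the equilibrium near it for a time exponential in $\min\{N,\eps^{-2}\}$. If $b<b_c$, the state leaves a small neighborhood in expected time $O(\log(1/\eps))$, for every $N\le\infty$ and every team policy. For linear plants whose observation noise is additive with a positive even density, this converse holds for every bounded set.

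We compute $b_c$ for a class of single-output plants. For a scalar plant with pole $a>1$ and Gaussian observation noise of variance $\sigma^2$, we obtain $b_c=\sigma\sqrt{\pi/2}\,(a^{2/3}-1)^{3/2}$. For this model we also find the exact threshold for each observation window length, and the exact threshold for local exponential stabilization by an infinite population using a time-invariant finite-window policy. All of these are strictly larger than $b_c$.
\end{abstract}

\section{Introduction}

In sensor and actuator networks, power grids and swarms, many small units act on one shared process, and each of them measures it poorly. Pooled together, their measurements would be almost exact. Without communication, the only pooling is the averaging of their actions. It is natural to ask whether this averaging can replace communication once the population is large enough.

This paper answers the question for the task of stabilization, in the common hidden state framework of Bayraktar and Kara \cite{BK}. There is a sharp threshold on the strength of the agents. Above it, a simple symmetric policy succeeds. Below it, no increase in population size, memory or asymmetry helps.

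The model is as follows. A state $x_t\in\R^m$ is controlled by $N$ agents with actions $u^i_t\in\U=[-b,b]$ through
\begin{align}\label{dyn}
x_{t+1}=f(x_t)+B\bar u_t+\eps w_t,\quad \bar u_t=\frac1N\sum_{i=1}^Nu^i_t .
\end{align}
Here $f(0)=0$, $B\in\R^m$, $\eps>0$, and the $w_t$ are i.i.d.\ standard Gaussian vectors. Given $x_t$ and the past, the observations $y^1_t,\dots,y^N_t$ are independent with law $O(dy|x_t)$ on a standard Borel space $\Y$. Agent $i$ chooses $u^i_t$ as a measurable function of its own observations $y^i_{[0,t]}$, its own past actions, and private or common random variables that are independent of the system. Policies may depend on $i$, $t$, $N$ and $\eps$.

We include the infinite population problem of \cite{BK} as the case $N=\infty$, with $1/N=0$. There $\bar u_t$ is the mean action of an agent whose observations are drawn independently from $O(\cdot|x_0),\dots,O(\cdot|x_t)$, any common randomness being held fixed. Performance is measured by the exit time from the ball $\ball_R=\{|x|\le R\}$,
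\[
\tau_R=\inf\{t\ge0:|x_t|>R\}.
\]

The basic example is the \emph{scalar Gaussian model}
\begin{align}\label{scalar}
x_{t+1}=ax_t+\bar u_t+\eps w_t,\qquad y^i_t=x_t+\sigma\xi^i_t,
\end{align}
with $a>1$ and standard Gaussian $\xi^i_t$. Put $\beta=\sqrt{2/\pi}\,b/\sigma$. Our results show that a large team can hold this state near the origin for an exponentially long time if
\begin{align}\label{astroid}
a^{2/3}<1+\beta^{2/3}.
\end{align}
If the inequality is strictly reversed, every team loses the state in a time of the same order as with no control.

\subsection{Related Literature}

\noindent{\bf Large teams with private observations.}
The closest work is \cite{BK}. It identifies the infinite population problem and gives an $O(N^{-1/2})$ approximation whose constant grows exponentially with the horizon. That bound is informative for horizons of order $\log N$, and it does not say what the limiting problem can achieve. Finite-memory policies are proposed there as a direction for further study. Asymptotic optimality of symmetric policies in other large teams appears in \cite{Tsi,SSY}.

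\noindent{\bf Limits on stabilization.}
Data-rate and signal-to-noise theorems \cite{NE,TM,BMF}, their multi-sensor versions \cite{JY}, and recent results on sensing information \cite{Li} concern the information that reaches a controller. The team studied here can hold arbitrarily much information in total, so the obstruction is of a different kind. The theory of decentralized fixed modes \cite{WD,AM} allows unrestricted gains and exact measurements, and it also does not detect this obstruction.

\noindent{\bf Stable controllers.}
After linearization, the population acts as an open-loop stable controller of bounded gain. This connects our problem with strong stabilization \cite{YBL}, where periodic controllers are known to be more powerful than time-invariant ones \cite{KPT}, and with stable $H_2$ synthesis \cite{CEBH}. The smoothing of a relay by noise is the classical dither effect \cite{ZS}. Other borrowed techniques are credited where they are used.

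\subsection{Contributions}
The results below hold under Assumption \ref{ass}, which asks for a smooth model with an unstable, controllable and observable linearization.
\begin{itemize}
\item Section \ref{sec:lin} bounds the feedback gain of a population and defines $b_c$ through a deterministic steering problem. Below $b_c$, some perturbation grows exponentially whatever the team does.
\item Section \ref{sec:main} proves that $b_c$ is the threshold for local stabilization. The converse is uniform over all $N\le\infty$ and all team policies. It is global for linear plants with additive observation noise that has a positive even density.
\item Section \ref{sec:formula} evaluates $b_c$ for single-output plants with a symmetric score, real nonnegative poles and nonnegative numerator coefficients. This gives \eqref{astroid}.
\item Section \ref{sec:memory} finds the exact price of a finite window and of time invariance in the model \eqref{scalar}.
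\end{itemize}

\section{The Linearized Mean-field Problem}\label{sec:lin}

\begin{assumption}\label{ass}
\begin{itemize}
\item[i.] $f$ is continuously differentiable, $A=Df(0)$ has spectral radius $a>1$, and $(A,B)$ is controllable.
\item[ii.] $O(dy|x)=p_x(y)\nu(dy)$, and $x\mapsto\sqrt{p_x}$ is continuously differentiable as a map into $L^2(\nu)$. We write $\ell_x=2\nabla\sqrt{p_x}/\sqrt{p_x}$ for the score, set to zero where $p_x=0$.
\item[iii.] The pair $(A,\I)$ is observable, where $\I=\int\ell_0\ell_0^\top p_0\,d\nu$ is the Fisher information matrix.
\end{itemize}
\end{assumption}

We say that we are in the \emph{linear case} if, in addition, $f(x)=Ax$ and $y^i_t=Hx_t+\xi^i_t$, where $\xi^i_t$ has an everywhere positive, even density whose square root lies in the Sobolev space $W^{1,2}$.

Positive constants $c,C$ may change from line to line. They depend only on $f,B,O,b$. We fix a Lipschitz constant $K\ge1$ for $x\mapsto\sqrt{p_x}$ on $\ball_1$, or on $\R^m$ in the linear case. On this set the Hellinger bound on total variation \cite[Sec.~2.4]{Tsy} gives
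\begin{align}\label{tv}
d_{TV}\big(p_x^{\otimes N},p_{x'}^{\otimes N}\big)\le K\sqrt N\,|x-x'| .
\end{align}

\subsection{The Gain of a Population}
The \emph{mean response} of a measurable map $\gamma:\Y^{t+1}\to\U$ is
\[
\Lambda(x_{[0,t]})=\int\gamma(y_{[0,t]})\prod_{s=0}^tO(dy_s|x_s).
\]
A deterministic team policy has the form $u^i_t=\gamma^i_t(y^i_{[0,t]})$. We write $\Lambda_t$ for the mean response of $\frac1N\sum_i\gamma^i_t$. For $N=\infty$ we have $\bar u_t=\Lambda_t(x_{[0,t]})$, with $\gamma$ the mean action given the observations.

Let $y_0,y_1,\dots$ be i.i.d.\ with density $p_0$. For a sequence $z=(z_s)$ in $\R^m$, define
\begin{align*}
\Sigma_t(z)&=\sum_{s=0}^t\langle z_s,\ell_0(y_s)\rangle,\qquad Z_t=\sum_{s=0}^t|z_s|,\\
\|z\|_t&=\min_{\alpha\in\R}\E|\Sigma_t(z)-\alpha| .
\end{align*}
The minimum is attained at any median. The map $\|\cdot\|_t$ is a seminorm. Replacing some entries of $z$ by zero does not increase it, as one sees by conditioning on the deleted terms. In particular, it is nondecreasing in $t$. Since the score is centered, the one-term seminorm has kernel $\ker\I$. Hence
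\begin{align}\label{norm}
c\max_{s\le t}|\I z_s|\le\|z\|_t\le CZ_t .
\end{align}
The next lemma is an $L^1$ form of the classical information inequality.

\begin{lemma}[Gain Bound]\label{lem:gain}
Every mean response is continuously differentiable, and $D\Lambda(0)z=\E[\gamma\,\Sigma_t(z)]$. There is a function $\omega$, depending only on $O$, with $\omega(R)\to0$ as $R\to0$, such that the following holds. For paths $x,x'$ in $\ball_R$, $R\le1$, and $z=x'-x$,
\begin{align*}
|\Lambda(x')-\Lambda(x)|\le{}& b\|z\|_t\\
&+C\big(\omega(R)+|\Lambda(x)|+Z_t\big)Z_t .
\end{align*}
In the linear case, $|\Lambda(x')-\Lambda(x)|\le b\|z\|_t$ for all paths.
\end{lemma}

\begin{proof}
The map $x\mapsto p_x$ is continuously differentiable in $L^1$, with $\nabla p_x=\ell_xp_x$. The product rule gives the first claim.

Let $\omega(R)$ be the supremum over $|x|\le R$ of the $W_1$ distance between the law of $\ell_x$ under $p_x$ and the law of $\ell_0$ under $p_0$. If $h$ is $1$-Lipschitz with $h(0)=0$, and $\ell^*$ is bounded, then
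\begin{align*}
&\Big|\int h(\ell_x)p_x-\int h(\ell_0)p_0\Big|\le\|\nabla p_x-\ell^*p_x\|_1\\
&\qquad+\|\ell^*\|_\infty\|p_x-p_0\|_1+\|\nabla p_0-\ell^*p_0\|_1 .
\end{align*}
As $x\to0$, the right side tends to $2\E|\ell_0-\ell^*|$, which can be made arbitrarily small. Thus $\omega(R)\to0$.

Put $g(r)=\Lambda(x+rz)$ for $r\in[0,1]$. Let $\E_r$ denote expectation for observations drawn along $x+rz$, and let $\Sigma^r=\sum_s\langle z_s,\ell_{x_s+rz_s}(y_s)\rangle$. If $\alpha$ is a median of $\Sigma_t(z)$, then
\[
g'(r)=\E_r[\gamma\Sigma^r]=\E_r[\gamma(\Sigma^r-\alpha)]+\alpha g(r).
\]
Coupling the scores term by term gives $\E_r|\Sigma^r-\alpha|\le\|z\|_t+\omega(R)Z_t$. Also $|\alpha|=|\E[\Sigma_t(z)-\alpha]|\le CZ_t$. So $|g'|\le CZ_t$, and therefore $|g(r)|\le|\Lambda(x)|+CZ_t$. Substituting these bounds and integrating over $r$ proves the inequality. In the linear case the law of the score is symmetric and does not depend on $x$, so we may take $\alpha=0$ and $\omega=0$.
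\end{proof}

\subsection{The Critical Action Bound}
A \emph{trajectory} is a solution $(z,v)$ of $z_{t+1}=Az_t+Bv_t$. It is \emph{$b$-admissible} if
\begin{align}\label{adm}
|v_t|\le b\|z\|_t\quad\text{for all }t\ge0 .
\end{align}
Thus the input is limited by the evidence that the trajectory has left in the record of one agent. A vector $z_0$ is \emph{$b$-steerable} if some $b$-admissible trajectory from $z_0$ is eventually zero. We define
\begin{align}\label{bc}
b_c=\inf\{b>0:\text{ every }z_0\in\R^m\text{ is $b$-steerable}\}.
\end{align}

We record two facts about perturbed trajectories,
\begin{align}\label{pert}
z_{t+1}=Az_t+Bv_t+d_t .
\end{align}
By controllability there are matrices $D_j$ and row vectors $E_j$ with $D_0=\mathrm{Id}$ and $D_{j+1}=AD_j+BE_j$, such that $E_j=0$ for $j<m$ and both vanish for $j\ge2m$. The \emph{correction} of \eqref{pert} is
\[
\tilde z_t=z_t-\sum_{s<t}D_{t-1-s}d_s,\quad \tilde v_t=v_t-\sum_{s<t}E_{t-1-s}d_s .
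\]
It is a trajectory from $z_0$, it has $\tilde v_t=v_t$ for $t\le m$, and
\begin{align}\label{corr}
|\tilde z_t-z_t|+|\tilde v_t-v_t|\le C\max_{t-2m\le s<t}|d_s| .
\end{align}
By observability, $z_t$ is a linear function of $\I z_s,v_s,d_s$ for $t-m\le s<t$. So \eqref{norm}, \eqref{adm} and \eqref{pert} imply
\begin{align}\label{obs}
|z_t|\le C\Big(\|z\|_t+\max_{t-m\le s<t}|d_s|\Big),\qquad t\ge m .
\end{align}

\begin{lemma}\label{lem:finite}
Under Assumption \ref{ass}, $0<b_c<\infty$.
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $b$. The trajectory $(D_tz_0,E_tz_0)$ has zero input before time $m$. By \eqref{norm} and observability, $\|z\|_{m-1}\ge c|z_0|$. Its later inputs are at most $C|z_0|$, so $b_c<\infty$.

For positivity we use a small-gain argument with exponential weights \cite{DV}. Choose $\rho\in(1,a)$ that is not the modulus of an eigenvalue. Take $z_0\ne0$ in the invariant subspace of the eigenvalues with modulus greater than $\rho$. Let $(z,v)$ be $b$-admissible and eventually zero. For $t<0$, set $v_t=0$ and $z_t=A^tz_0$, inverting $A$ on that subspace. The series $\sum_{t\in\mathbb Z}z_t\zeta^{-t}$ converges absolutely on $|\zeta|=\rho$, and it equals $(\zeta-A)^{-1}B\sum_tv_t\zeta^{-t}$. Therefore
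\begin{align}\label{green}
z_t=\sum_{j\in\mathbb Z}G_jv_{t-j},
\end{align}
where $\sum_jG_j\zeta^{-j}$ is the Laurent series of $(\zeta-A)^{-1}B$ on this circle. Let $Y=\max_{t\ge0}\rho^{-t}|z_t|>0$. By \eqref{norm}, $|v_t|\le CbY\rho^t$. Then \eqref{green} gives $Y\le CbY$, so $b\ge1/C$.
\end{proof}

\begin{lemma}[Contraction above $b_c$]\label{lem:block}
If $b>b_c$, there are $L\ge1$ and maps $\gamma_t:\Y^{t+1}\to\U$, $t<L$, with the following property. Their mean responses vanish on the zero path, and the map $\Phi:\bar x_0\mapsto\bar x_L$ defined by
\begin{align}\label{free}
\bar x_{t+1}=f(\bar x_t)+B\Lambda_t(\bar x_{[0,t]})
\end{align}
satisfies $D\Phi(0)=0$.
\end{lemma}

\begin{proof}
Take $z_0\ne0$ and a $b$-admissible trajectory with $z_n=0$. Let $\alpha_t$ be a median of $\Sigma_t(z)$ and put $\psi_t=\sgn(\Sigma_t(z)-\alpha_t)$. On ties, give $\psi_t$ the value in $[-1,1]$ that makes $\E\psi_t=0$. Then $\E[\psi_t\Sigma_t(z)]=\|z\|_t$. Set
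\[
\gamma_t=\frac{v_t}{\|z\|_t}\,\psi_t,\qquad t<n,
\]
with $0/0=0$. These maps take values in $\U$, and they satisfy $\Lambda_t(0)=0$ and $D\Lambda_t(0)z=v_t$. By the chain rule, the derivative of $\bar x_0\mapsto\bar x_n$ at the origin sends $z_0$ to $z_n=0$.

Now concatenate such blocks, each using only its own observations. Choose each block to annihilate a nonzero vector in the range of the product of the preceding derivatives. The rank drops with every block, so it is zero after at most $m$ blocks.
\end{proof}

Failure of steering is only a qualitative property. The next lemma turns it into exponential growth that survives perturbations.

\begin{lemma}[Expansion below $b_c$]\label{lem:exp}
If $b<b_c$, there are a unit vector $e$ and constants $\eta,c_0>0$, $\rho>1$ with the following property. Suppose that $z_0$ is a positive multiple of $e$ and that, for all $t<n$, \eqref{pert} holds with
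\begin{align}\label{hyp}
|v_t|\le b\|z\|_t,\qquad|d_t|\le\eta Z_t .
\end{align}
Then $Z_t\ge c_0\rho^{t-s}Z_s$ for all $s\le t\le n$.
\end{lemma}

\begin{proof}
Fix $b<b_1<b_2<b_c$ and a unit vector $e$ that is not $b_2$-steerable. Write $S_t=\|z\|_t$.

\emph{Step 1: exact trajectories.} We claim that there is $L$ such that
\begin{align}\label{triple}
S_t>3S_{t-L}
\end{align}
whenever $t\ge L$ and $(z,v)$ is a trajectory from $e$ that is $b_1$-admissible through time $t$.

Choose an integer $J$ with $3^{1/J}b_1<b_2$. Let $L=m+Jh$, where the integer $h$ is fixed below. If \eqref{triple} fails, there is $p\ge m$ with $p+h\le t$ and $S_{p+h}\le3^{1/J}S_p$. By \eqref{obs}, $|z_s|\le CS_p$ for $p\le s\le p+h$, with $C$ independent of $h$.

Let $\theta_s$ equal $1$ for $s\le p$, equal $0$ for $s\ge p+h$, and be linear in between. The pair $(\theta_sz_s,\theta_sv_s)$ solves \eqref{pert} with $d_s=(\theta_{s+1}-\theta_s)z_{s+1}$. This error is at most $CS_p/h$, and it vanishes outside $[p,p+h)$. So the correction agrees with $(z,v)$ through time $p$ and is eventually zero. For $s\ge p$ and $h$ large, \eqref{corr} gives
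\[
|\tilde v_s|\le(3^{1/J}b_1+C/h)S_p\le b_2S_p\le b_2\|\tilde z\|_s .
\]
Thus $e$ is $b_2$-steerable, a contradiction.

\emph{Step 2: the first few times.} Now let $z$ be as in the statement. From here on, constants may depend on $L$ but not on $\eta\le1$. We rescale so that $z_0=e$, and continue the sequence with $v_t=d_t=0$ for $t\ge n$.

Let $k<m$ be the first index with $\I A^ke\ne0$. The sequence $(A^se)_s$ has seminorm zero before time $k$. By induction, $|z_t-A^te|\le C\eta$ for $t\le k$, and $|v_t|\le C\eta$ for $t<k$. We move $Bv_t$ into $d_t$ for $t<k$. For small $\eta$ we then have
\[
v_t=0\ (t<k),\quad|d_t|\le C\eta Z_t,\quad S_k\ge c,\quad Z_m\le C .
\]

\emph{Step 3: induction.} We show that $S_r\ge2S_{r-L}$ for every $r\ge k+L$. Assume this for all smaller indices. Summing a geometric series gives
\begin{align}\label{geom}
\sum_{s\le t}S_s\le(2L+m+1)S_t,\qquad k\le t\le r .
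\end{align}
We sum \eqref{obs} and use \eqref{geom} and Step 2 to obtain
\[
Z_t\le C'S_t+C\eta\sum_{s=m}^tZ_{s-1},\qquad k\le t\le r .
\]
For small $\eta$, induction on $t$ with \eqref{geom} gives $Z_t\le2C'S_t$. Hence $\sum_{s\le t}Z_s\le CS_t$ in the same range. By \eqref{norm} and \eqref{corr}, the correction of $(z,v)$ satisfies
\[
\big|\|\tilde z\|_t-S_t\big|+|\tilde v_t-v_t|\le C\eta S_t,\qquad k\le t\le r,
\]
and $\tilde v_t=0$ for $t<k$. If $\eta$ is small, independently of $r$, the correction is $b_1$-admissible through time $r$. Applying \eqref{triple} to it yields $S_r\ge2S_{r-L}$, which closes the induction.

We have also shown that $cS_t\le Z_t\le CS_t$ for $t\ge k$, while $1\le Z_t\le C$ for $t\le k$. The lemma follows with $\rho=2^{1/L}$.
\end{proof}

\section{The Stabilization Threshold}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $b\ne b_c$. There are $R_0,c,C>0$, depending only on $f,B,O,b$, such that the following hold for all $N\in\{1,2,\dots,\infty\}$ and $0<R\le R_0$.
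\begin{itemize}
\item[i.] If $b>b_c$, there is a symmetric, deterministic, periodic, finite-window policy, independent of $N,\eps,R$, such that
\[
\PP(\tau_R\le T)\le CT\exp\Big(-\frac{cR^2}{\eps^2+1/N}\Big)
\]
for all $T\ge1$, $\eps>0$ and $|x_0|\le cR$.
\item[ii.] If $b<b_c$ and $0<\eps\le R/2$, then for every initial distribution and every team policy,
\[
\E[\tau_R]\le C\log(R/\eps).
\]
\end{itemize}
In the linear case, part ii holds for all $R>0$.
\end{theorem}

\begin{proof}[Proof of part i]
Every agent repeats the block of Lemma \ref{lem:block}, discarding its observations every $L$ steps. We use only that $\|D\Phi(0)\|\le1/4$. For small $x_0$, the solution of \eqref{free} from $\bar x_0=x_0$ satisfies $|\bar x_L|\le|x_0|/2$ and $\max_{t\le L}|\bar x_t|\le C_0|x_0|$.

Give agent $i$ a fictitious observation $\bar y^i_t\sim O(\cdot|\bar x_t)$. Couple it maximally with $y^i_t$, independently over $i$ given the past. Since $\bar x$ is deterministic, all the $\bar y^i_t$ are independent. Let $\pi_t$ be the fraction of agents with $y^i_t\ne\bar y^i_t$. We apply Hoeffding's inequality and the Gaussian tail bound. Outside an event of probability $C\exp(-ch^2/(\eps^2+1/N))$, we have for all $t<L$
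\begin{align*}
&\pi_t\le d_{TV}(p_{x_t},p_{\bar x_t})+h,\qquad\eps|w_t|\le h,\\
&\Big|\frac1N\sum_i\gamma_t(\bar y^i_{[0,t]})-\Lambda_t(\bar x_{[0,t]})\Big|\le h .
\end{align*}
Then $|\bar u_t-\Lambda_t(\bar x_{[0,t]})|\le h+2b\sum_{s\le t}\pi_s$. While both paths lie in $\ball_1$, it follows that
\[
|x_{t+1}-\bar x_{t+1}|\le Ch+C\sum_{s\le t}|x_s-\bar x_s| .
\]
For $N=\infty$ this follows directly from the Lipschitz continuity of $\Lambda_t$. So $\max_{t\le L}|x_t-\bar x_t|\le C'h$ when $h$ and $x_0$ are small.

Take $r=R/(C_0+1)$ and $h=r/(2C')$. Outside the exceptional event, a block that starts in $\ball_r$ stays in $\ball_R$ and ends in $\ball_r$. A union bound over the blocks finishes the proof.
\end{proof}

\begin{proof}[Proof of part ii]
Conditioning on the randomization, we may assume that the policy is deterministic. For $N=\infty$ we condition only on the common randomness. If we fix all observations before some time, the remaining decision rules form a new deterministic policy, which we call the continuation policy. For $N=\infty$ we instead fix the earlier states and integrate out the earlier observations. Let $e,\eta,c_0,\rho$ be as in Lemma \ref{lem:exp}, and let $R_0\le1/(2K)$.

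\emph{Step 1: the time scale.} Suppose that $z_0=\eps e$, that \eqref{pert} and \eqref{hyp} hold for $t<n$, and that $|z_t|\le2R$ for $t\le n$. Fix $j\ge1$ with $c_0\rho^j\ge2$. If $n\ge j$, then $Z_n\le Z_{n-j}+2Rj\le Z_n/2+2Rj$. So for every $n$,
\begin{align}\label{squeeze}
c_0\rho^n\eps\le Z_n\le4jR .
\end{align}
Let $T$ be the least positive integer with $c_0\rho^T\eps>4jR$. Then $T\le C\log(R/\eps)$. By Chebyshev's inequality there is a constant $C_1$ such that, with probability at least $1/2$,
\begin{align}\label{noise}
\eps|w_t|\le C_1R\quad\text{for all }t<T .
\end{align}
Fix a disturbance sequence satisfying \eqref{noise}. Let $\pi(x)$ be the resulting probability that $\tau_R\le T$ when $x_0=x$. Steps 2 and 3 prove that, for every $x$ and every deterministic policy,
\begin{align}\label{two}
\pi(x)+\pi(x+\eps e)\ge c .
\end{align}

\emph{Step 2: two copies separate unnoticed.} This step is a sequential version of Le Cam's two-point method. Let $M\ge1$ be a constant to be chosen in Step 3. Suppose that $x,x'\in\ball_R$ and $\Delta:=\sqrt N|x-x'|\le M$. We claim that
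\begin{align}\label{overlap}
1-d_{TV}\big(p_x^{\otimes N},p_{x'}^{\otimes N}\big)\ge\exp(-C_M\Delta).
\end{align}
If $K\Delta\le1/2$, this follows from \eqref{tv}. Otherwise it suffices to bound the left side below by a positive constant depending on $M$. By Le Cam's inequality \cite[Sec.~2.4]{Tsy}, it is at least $\frac12(\int\sqrt{p_xp_{x'}})^{2N}$. When $K|x-x'|\le1$, this is at least $\frac12\exp(-2K^2M^2)$. The case $K|x-x'|>1$ arises only in the linear case. There $N\le K^2M^2$, and the integral is a positive continuous function of $x-x'\in\ball_M$. This proves \eqref{overlap}.

Run copies $x_t$ and $x'_t$ from $x$ and $x+\eps e$, and put $z_t=x'_t-x_t$. Let $\vartheta$ be the first time $t$ at which $Z_t\ge M/\sqrt N$, or a copy lies outside $\ball_R$, or $t=T$. Before $\vartheta$, couple the two observation vectors maximally at each step. From $\vartheta$ on, draw them conditionally independently.

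Let $\mathcal E_1$ be the event that the observations agree at all times before $\vartheta$. By \eqref{overlap}, the process
\[
\mathbf 1\{\text{agreement before }t\wedge\vartheta\}\exp\Big(C_M\sqrt N\sum_{s<t\wedge\vartheta}|z_s|\Big)
\]
is a submartingale that starts at $1$. Its exponential factor is at most $\exp(C_MM)$. Hence $\PP(\mathcal E_1)\ge\exp(-C_MM)$. For $N=\infty$ we have $\vartheta=0$, and this step is not needed.

\emph{Step 3: the separation cannot be reversed.} On $\mathcal E_1$ the copies have the same continuation policy at time $\vartheta$. Denote its mean responses by $\Lambda_t$. Apply Lemma \ref{lem:fluct} below to each copy. Given $\mathcal E_1$, with probability at least $1/2$ both copies satisfy
\begin{align}\label{track}
|\bar u_t-\Lambda_t(x_{[\vartheta,t]})|\le C(t-\vartheta+1)/\sqrt N
\end{align}
from time $\vartheta$ until they are outside $\ball_R$. Call this event $\mathcal E_2$. For $N=\infty$ it always occurs.

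Suppose that $\mathcal E_1\cap\mathcal E_2$ occurs and that both copies stay in $\ball_R$ through time $T$. We verify \eqref{pert} and \eqref{hyp} for $t<T$ by induction. First,
\[
|z_{t+1}-Az_t-B(\bar u'_t-\bar u_t)|\le|z_t|\sup_{\ball_R}\|Df-A\| .
\]
The right side is at most $\eta Z_t/2$ if $R_0$ is small, and it is zero in the linear case. For $t<\vartheta$ the actions agree, so we take $v_t=0$.

For $t\ge\vartheta$, the induction hypothesis and Lemma \ref{lem:exp} give $Z_t\ge c_0\rho^{t-\vartheta}M/\sqrt N$. So the error in \eqref{track} is at most $CZ_t/M$, with $C$ independent of $M$. By \eqref{squeeze}, $Z_t\le CR$. Since $x_t,x_{t+1}\in\ball_R$ and $B\ne0$, \eqref{dyn} and \eqref{noise} give $|\bar u_t|\le CR$. Hence $|\Lambda_t(x_{[\vartheta,t]})|\le CR$. We apply Lemma \ref{lem:gain} on $[\vartheta,t]$, recalling that deleting entries does not increase the seminorm, and obtain
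\[
|\bar u'_t-\bar u_t|\le b\|z\|_t+C\big(\omega(R)+R+1/M\big)Z_t .
\]
In the linear case the terms $\omega(R)+R$ are absent. Let $v_t$ be $\bar u'_t-\bar u_t$ truncated at $\pm b\|z\|_t$, and put the remainder into $d_t$. If $M$ is large and $R_0$ is small, \eqref{hyp} holds at time $t$.

Thus \eqref{squeeze} holds with $n=T$, which contradicts the choice of $T$. So on $\mathcal E_1\cap\mathcal E_2$ at least one copy exits by time $T$. This proves \eqref{two}.

\emph{Step 4: iteration.} Condition on the history through the actions at time $t$. Condition also on $w_{t+1},\dots,w_{t+T}$, which satisfy the bound in \eqref{noise} with probability at least $1/2$. Then $x_{t+1}=x^*+\eps w_t$ for a fixed $x^*$, and the continuation policy does not depend on $w_t$. Let $\varphi$ be the standard Gaussian density. Applying \eqref{two} to the continuation policy gives
\[
2\E\,\pi(x^*+\eps w_t)\ge c\int\min\{\varphi(w),\varphi(w+e)\}\,dw .
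\]
Hence, after any history, the state is outside $\ball_R$ at one of the next $T+1$ times with probability at least a positive constant. Therefore $\E[\tau_R]\le C(T+1)\le C\log(R/\eps)$.
\end{proof}

It remains to justify \eqref{track}. The state path carries information about past actions, so the agents' histories are in general not independent given that path. We instead take a union bound over discretized paths. This is the description length argument of adaptive data analysis \cite{Dwork}.

\begin{lemma}\label{lem:fluct}
Let $N<\infty$. Let $R\le1$, or let $R$ be arbitrary in the linear case. Fix $x_0$, a deterministic team policy and a disturbance sequence. With probability at least $3/4$,
\[
|\bar u_t-\Lambda_t(x_{[0,t]})|\le C(t+1)/\sqrt N\quad\text{for all }t<\tau_R .
\]
\end{lemma}

\begin{proof}
Let $h_t=1/(16K\sqrt N(t+1)^2)$, and fix a maximal $h_t$-separated subset of $\ball_R$. Consider an auxiliary system in which, for $t<\tau_R$, the observations are drawn from $O(\cdot|g_t)$, where $g_t$ is a point of this subset nearest to $x_t$. By \eqref{tv}, it can be coupled to agree with the true system until exit, except with probability $\sum_tK\sqrt Nh_t<1/8$.

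In the auxiliary system, call a time $t<\tau_R$ \emph{bad} if
\[
|\bar u_t-\Lambda_t(g_{[0,t]})|>D(t+1)/\sqrt N,
\]
where $D\ge1$. Suppose that $t$ is the first bad time. For each $s<t$, the point $g_{s+1}$ lies within $CD(s+1)/\sqrt N$ of
\[
f(g_s)+B\Lambda_s(g_{[0,s]})+\eps w_s .
\]
By a volume comparison, at most $(CD(s+2)^3)^m$ values of $g_{s+1}$ are possible given $g_{[0,s]}$. So $g_{[0,t]}$ belongs to a deterministic set of at most $(CD(t+1)^3)^{mt}$ paths.

Fix one such path $g^*$. The states are functions of the observations. On the event $g_{[0,t]}=g^*$, the joint density of the observations equals $\prod_{i}\prod_{s\le t}p_{g^*_s}(y^i_s)$. Under this product density, the actions at time $t$ are independent and their average has mean $\Lambda_t(g^*)$. Hoeffding's inequality gives
\[
\PP(g_{[0,t]}=g^*,\ t\text{ is bad})\le2\exp\Big(-\frac{D^2(t+1)^2}{2b^2}\Big).
\]
The sum of these bounds over all $g^*$ and $t\ge0$ is less than $1/8$ for a large constant $D$. Finally, $|\Lambda_t(g_{[0,t]})-\Lambda_t(x_{[0,t]})|\le2bK\sum_sh_s\le C/\sqrt N$.
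\end{proof}

\begin{remark}
With zero actions and $x_0=0$, we have $|x_t|\le\eps\sum_{s<t}C^{t-s}|w_s|$ until exit. The expected exit time is then already at least $c\log(R/\eps)$. Below the threshold, the best team improves on inaction by at most a constant factor.
\end{remark}

\section{Evaluation of the Threshold}

\subsection{A Closed Formula}\label{sec:formula}
Suppose that the channel senses one linear output, so that $\ell_0=\lambda H^\top$ for a row vector $H$ and a real random variable $\lambda$. Write
\[
H(\zeta-A)^{-1}B=\frac{q(\zeta)}{\chi(\zeta)},\qquad\chi(\zeta)=\det(\zeta-A).
\]
For $\rho>1$ let $\kappa(\rho)=\E|\sum_{j\ge0}\rho^{-j}\lambda_j|$, where the $\lambda_j$ are independent copies of $\lambda$.

\begin{theorem}\label{thm:formula}
Let Assumption \ref{ass} hold with $\ell_0=\lambda H^\top$. Suppose that $\lambda$ has a symmetric law, that the eigenvalues of $A$ are real and nonnegative, and that $q$ has nonnegative coefficients. Then
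\[
b_c=\sup_{1<\rho<a}\frac{|\chi(\rho)|}{q(\rho)\,\kappa(\rho)} .
\]
\end{theorem}

\begin{proof}
Call the supremum $b_*$. By symmetry, $\|z\|_t=\E|\sum_{s\le t}(Hz_s)\lambda_s|$. This is convex and even in each coefficient $Hz_s$, and hence nondecreasing in each $|Hz_s|$.

\emph{Lower bound.} Let $b>b_c$, and let $\rho\in(1,a)$ with $\chi(\rho)\ne0$. Take a $b$-admissible, eventually zero trajectory that starts at an eigenvector for $a$. On $|\zeta|=\rho$, the Laurent coefficients of $1/(\zeta-a')$ are nonnegative if $0\le a'<\rho$ and nonpositive if $a'>\rho$. So the Laurent coefficients $HG_j$ of $q/\chi$ all have one sign, and
\[
\sum_j|HG_j|\rho^{-j}=q(\rho)/|\chi(\rho)| .
\]
Let $Y=\max_{t\ge0}\rho^{-t}|Hz_t|$, which is positive by observability. Then $|v_t|\le bY\rho^t\kappa(\rho)$. By \eqref{green}, $Y\le bY\kappa(\rho)q(\rho)/|\chi(\rho)|$. Hence $b_c\ge b_*$.

\emph{Upper bound.} Let $b>b_*$. The continuous functions $\kappa_k(\rho)=\E|\sum_{j<k}\rho^{-j}\lambda_j|$ increase to $\kappa(\rho)$ for $\rho>1$, and to infinity for $\rho=1$. By compactness there is $k$ with
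\begin{align}\label{margin}
b\,q(\rho)\kappa_k(\rho)>|\chi(\rho)|\quad\text{for all }\rho\in[1,a].
\end{align}
In controller canonical coordinates, trajectories correspond to real sequences $\phi$ through
\[
z_t=(\phi_t,\dots,\phi_{t+m-1}),\quad v=\chi(\mathsf S)\phi,\quad Hz=q(\mathsf S)\phi,
\]
where $\mathsf S$ is the forward shift. Suppose that $t\ge k$ and that the ratios $\phi_{s+1}/\phi_s$, for $t-k<s<t+m$, all equal $\rho\in[1,a]$. Then $|v_t|=|\chi(\rho)\phi_t|$, and the last $k$ terms of the seminorm give $\|z\|_t\ge q(\rho)\kappa_k(\rho)|\phi_t|$. By \eqref{margin} and uniform continuity, there is $\delta>0$ such that \eqref{adm} holds at time $t$ whenever these ratios lie within $\delta$ of a single $\rho\in[1,a]$.

Take $z_0\ne0$. Use zero input, except for one small input at time $m$. This is allowed because $\|z\|_m>0$. By controllability, we can choose it so that $z_{m+1}$ has a nonzero component in the generalized eigenspace of $a$. Then $\phi_t$ is a nonzero polynomial in $t$ times $a^t$, plus exponentially smaller terms, so $\phi_{t+1}/\phi_t\to a$.

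Choose $n>k+m$ so that the ratios are within $\delta/2$ of $a$ from index $n-k-m$ on. Keep $\phi_0,\dots,\phi_n$. From index $n$ on, let the ratios decrease from $a$ to $1$ in steps smaller than $\delta/(2k+2m)$, and then remain equal to $1$. This trajectory is $b$-admissible.

Eventually $\phi$ equals a constant $\phi^*\ne0$. Then $Hz_t=q(1)\phi^*\ne0$, so $\|z\|_t\to\infty$. Setting $\phi$ to zero from some time on requires only inputs of size at most $C|\phi^*|$. This is admissible if the time is late enough. Thus every $z_0$ is $b$-steerable, and $b_c\le b_*$.
\end{proof}

\begin{remark}
The conditions on the plant allow several unstable poles. They hold for a scalar plant with input delay $d$, where $\chi=\zeta^d(\zeta-a)$ and $q=1$. They also hold for the sampled linearized inverted pendulum with angle measurements, where $\chi=(\zeta-a)(\zeta-1/a)$ and $q$ is a positive multiple of $\zeta+1$.
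\end{remark}

\begin{cor}[The Two-Thirds Law]\label{cor:twothirds}
In the model \eqref{scalar}, the threshold $b_c$ corresponds to
\[
\beta_c=(a^{2/3}-1)^{3/2}.
\]
\end{cor}

\begin{proof}
Here $\lambda$ is Gaussian with variance $\sigma^{-2}$, so $b\kappa(\rho)=\beta(1-\rho^{-2})^{-1/2}$. Theorem \ref{thm:formula} gives
\[
\beta_c=\max_{1\le\rho\le a}(a-\rho)\sqrt{1-\rho^{-2}} .
\]
The only interior critical point is $\rho=a^{1/3}$, which gives the stated value.
\end{proof}

\begin{remark}
The formula has a simple reading. To stop a perturbation, the team must slow its growth through every rate $\rho$ between $a$ and $1$. Slower growth takes more effort, but it leaves more evidence in each agent's record. The hardest rate to pass is $a^{1/3}$.

The threshold is caused by decentralization. A group of $n$ agents who share observations can act as one agent with noise level $\sigma/\sqrt n$. This multiplies $\beta$ by $\sqrt n$, so any $b>0$ suffices for a large enough group size.
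\end{remark}

\subsection{Finite Memory and Time Invariance}\label{sec:memory}
A policy has \emph{window $k$} if $u^i_t$ depends only on $i$, $t$, the randomization, and the last $k$ observations of agent $i$. Past actions are excluded, since they could store older observations. Put $s_k(\rho)=(\sum_{j=0}^{k-1}\rho^{-2j})^{1/2}$ and
\[
\beta_k=\max_{1\le\rho\le a}\frac{a-\rho}{s_k(\rho)},\qquad\beta_{\rm TI}=\sqrt{a^2-1-2a\ln a}.
\]

\begin{theorem}\label{thm:memory}
Consider the scalar Gaussian model \eqref{scalar}.
\begin{itemize}
\item[i.] For policies with window $k$, part i of Theorem \ref{thm:main} holds if $\beta>\beta_k$, and part ii holds for all $R$ if $\beta<\beta_k$. The constants may depend on $k$.
\item[ii.] Let $N=\infty$ and $\eps=0$. There exist $k$ and a time-invariant policy $u_t=\gamma(y_t,\dots,y_{t-k+1})$ whose closed loop has a locally exponentially stable equilibrium if and only if $\beta>\beta_{\rm TI}$.
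\item[iii.] We have $\beta_{\rm TI}>\beta_c$ and $\beta_k>\beta_c$ for every $k$. Moreover, $\beta_k\downarrow\beta_c$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Part i.} Mean responses now depend only on the last $k$ states, and the same is true for continuation policies. So Lemma \ref{lem:gain} holds with $b\|z\|_t$ replaced by
\[
V_t=\beta\Big(\sum_{j<k}z_{t-j}^2\Big)^{1/2},
\]
where $z_s=0$ for $s<0$. The proof of Theorem \ref{thm:main} applies once we replace Lemmas \ref{lem:block} and \ref{lem:exp}.

If $\beta<\beta_k$, there is $\rho>1$ with $a-\beta s_k(\rho)>\rho$. Let $z_0>0$, $|v_t|\le V_t$ and $|d_t|\le\eta Z_t$. If $z_{s+1}\ge\rho z_s$ for all $s<t$, then
\[
z_{t+1}\ge\Big(a-\beta s_k(\rho)-\frac{\eta\rho}{\rho-1}\Big)z_t\ge\rho z_t
\]
for small $\eta$. By induction, Lemma \ref{lem:exp} holds with $e=1$ and $c_0=1-1/\rho$.

If $\beta>\beta_k$, set $z_0=1$ and $z_{t+1}=\max\{az_t-V_t,0\}$. Suppose that $z$ never vanishes. The ratios $r_t=z_{t+1}/z_t$ satisfy
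\[
r_t=a-\beta\Big(\sum_{j<k}\prod_{i=1}^jr_{t-i}^{-2}\Big)^{1/2},
\]
with $r_s=\infty$ for $s<0$. The right side is nondecreasing in the earlier ratios, so $r_t$ is nonincreasing by induction. A limit $\rho\ge1$ would satisfy $\beta=(a-\rho)/s_k(\rho)\le\beta_k$, which is impossible. So in every case $z_L\le1/4$ for some $L$. The sign policy in the proof of Lemma \ref{lem:block}, with each sum restricted to its last $k$ terms, gives $D\Phi(0)=z_L\in[0,1/4]$.

\emph{Part ii.} By Lemma \ref{lem:gain}, the gradient $g=(g_0,\dots,g_{k-1})$ of the mean response at any point has $|g|\le\beta$. Every such $g$ is attained at the origin by the odd policy $(b|g|/\beta)\sgn(\sum_jg_jy_{t-j})$. An equilibrium is locally exponentially stable exactly when
\[
F(\zeta)=1-a\zeta-\sum_{j<k}g_j\zeta^{j+1}
\]
has no zero in $|\zeta|\le1$. We must minimize $|g|$ under this condition. The solution is the extremal function known from coefficient problems for zero-free Hardy space functions \cite{HSZ,Brown}. We give a direct argument.

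Let $[\,\cdot\,]$ denote the average over the unit circle. Put $p=-F'(0)$ and $W=a|1-\zeta|^2$. Since $\log F(\zeta)=-p\zeta+O(\zeta^2)$ and $\log(1-\zeta)=-\zeta+O(\zeta^2)$, we have $[W]=2a$ and
\[
[W\ln|F|^2]=2ap,\qquad[W\ln W]=2a\ln a+2a .
\]
The inequality $|F|^2\ge W(1+\ln|F|^2-\ln W)$ holds almost everywhere, and it is strict near $\zeta=1$ because $F(1)\ne0$. Averaging gives $[|F|^2]>2ap-2a\ln a$. By Parseval's identity,
\begin{align}\label{pars}
|g|^2=[|F|^2]-2(1+ap)+1+a^2,
\end{align}
and so $|g|>\beta_{\rm TI}$.

Conversely, $F_*(\zeta)=(1-\zeta)a^{-\zeta/(1-\zeta)}$ is bounded and zero-free in the open disk, with real Taylor coefficients and $F_*(0)=1$. It has $p=1+\ln a$, and $|F_*|^2=W$ on the circle. For this function the right side of \eqref{pars} equals $\beta_{\rm TI}^2$. For $r<1$, the Taylor polynomials of $F_*(r\zeta)$ of high degree are zero-free on the closed disk. They approximate $F_*$ in $L^2$ when $r$ is close to $1$. So every $\beta>\beta_{\rm TI}$ suffices.

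\emph{Part iii.} Evaluating at $\rho=a^{1/3}$ shows that $\beta_k>\beta_c$. The functions $(a-\rho)/s_k(\rho)$ decrease to $(a-\rho)\sqrt{1-\rho^{-2}}$ on $[1,a]$, so Dini's theorem gives $\beta_k\downarrow\beta_c$. Finally, with $r=a^{1/3}>1$,
\[
\beta_{\rm TI}^2-\beta_c^2=3r^3\big(r-r^{-1}-2\ln r\big)>0 .\qedhere
\]
\end{proof}

For example, when $a=2$ the threshold is $\beta_1=1$ for memoryless agents, $\beta_{\rm TI}\approx0.477$ in the time-invariant problem, and $\beta_c\approx0.450$ for unrestricted policies.

\section{Conclusion}
For smooth, controllable and observable models driven by the average of bounded actions, we located the threshold at which a noncommunicating population becomes able to hold an unstable common hidden state. Above it, periodic sign tests succeed for exponentially long times. Below it, teams of every size fail on the time scale of the uncontrolled plant. In the scalar Gaussian model the threshold is $a^{2/3}=1+\beta^{2/3}$, and no fixed window length attains it. We have not treated the critical case $b=b_c$. For plants outside the class of Theorem \ref{thm:formula}, such as those with complex poles, $b_c$ is characterized by \eqref{bc}, but we have no closed formula.

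\end{document}
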